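# The Optimal Approximation Factor for Large-Scale Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation in robust Markov decision processes (MDPs) with linear function approximation. Tamar, Xu and Mannor showed that if the uncertain transitions satisfy $\gamma P\le\beta\hat P$ for an exploration kernel $\hat P$ and some $\beta<1$, then a sampling based method comes within a factor $1/(1-\beta)$ of the best linear approximation. We determine exactly how far this factor can be reduced by any planner whose number of model queries is independent of the number of states. Without terminal states, the answer is

$$\sqrt{1+\frac{b^2}{\big(\sqrt{4-b^2}-2\gamma\big)^2}},\qquad b^2=\gamma(\beta-\gamma).$$

Any smaller factor requires reading a constant fraction of the model, even with one feature. We match this lower bound with a new planner, which hedges against the part of the value function that sampling cannot resolve. In terms of $\beta$ alone, and allowing terminal states, the optimal factor is asymptotically $1/\sqrt{14(1-\beta)}$. We also find the optimal factor for $\beta\ge1$, and show that it is finite exactly when $\gamma\beta<1$.

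## 1 Introduction

In a robust MDP, the transition probabilities are only known to belong to an uncertainty set, and a policy is judged by its worst-case value [6, 10]. Dynamic programming computes this value, but it must visit every state.

For large problems, Tamar, Xu and Mannor [12] proposed robust projected value iteration (RPVI), which fits a linear combination of features while consulting the model only at sampled states. They assume that every admissible transition law $P$ satisfies $\gamma P\le\beta\hat P$, where $\gamma$ is the discount factor, $\hat P$ generates the samples, and $\beta<1$. Their contraction argument bounds the error of RPVI by $1/(1-\beta)$ times the error of the best linear approximation. We call such a multiplier an *approximation factor*. The same assumption appears in later work on robust reinforcement learning [11, 14]. A sharper contraction estimate of Köse and Ruszczyński [8], combined with the Pythagorean argument of [13], reduces the factor to $1/\sqrt{1-\gamma\beta}$.

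This paper asks how much of the loss is due to the algorithm, and how much to the problem. For ordinary MDPs, lower bounds on approximation factors were obtained by Mou, Pananjady and Wainwright [9] for independently sampled transitions, and by Amortila, Jiang and Szepesvári [1] for off-policy data. These bounds reflect limitations of a given data set. A planner that can query the model escapes them, since it may regress on simulated returns and bring the factor arbitrarily close to 1. We show that under parameter uncertainty a loss remains even for such a planner, and we compute it exactly. Our contributions are:

1. A lower bound for all planners, including those that query adaptively and see the entire uncertainty set at each queried state.
2. A planner that approaches this bound arbitrarily closely, with a number of queries independent of the number of states.
3. The optimal replacement for the factor $1/(1-\beta)$ over the whole class of problems considered in [12], and an exact comparison with RPVI.

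## 2 Background

We recall the setting of [12], and then define the planners to which our results apply.

### 2.1 Robust Policy Evaluation

We fix a policy and omit it from the notation. There is a finite set of states $\mathcal X$, a possibly empty set $\mathcal Z$ of terminal states of value zero, a reward $r:\mathcal X\to\mathbb R$, and a discount factor $\gamma\in(0,1)$. Each state $x$ has a nonempty set $\mathcal P(x)$ of distributions on $\mathcal X\cup\mathcal Z$. The robust Bellman operator

$$Tv(x)=r(x)+\gamma\sigma_xv,\qquad \sigma_xv=\inf_{P\in\mathcal P(x)}\sum_{y\in\mathcal X}P(y)v(y),$$

is a $\gamma$-contraction in the sup norm, and its fixed point $V$ is the robust value function [6, 10]. The two assumptions of [12] concern an exploration kernel $\hat P$.

**Assumption 1.** *Either $\mathcal Z=\emptyset$ and $\hat P$ is irreducible and aperiodic with stationary distribution $d$, or $\hat P$ reaches $\mathcal Z$ from every state and $d(x)>0$ is the expected number of visits to $x$ from some initial distribution.*

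**Assumption 2.** *For all $x,y\in\mathcal X$ and $P\in\mathcal P(x)$, we have $\gamma P(y)\le\beta\hat P(y|x)$.*

In [12] it is required that $\beta<1$. We allow larger values as well.

Let $\|\cdot\|_d$ be the $d$-weighted Euclidean norm. At each state we also use the local inner product $\langle f,v\rangle_x=\sum_{y\in\mathcal X}\hat P(y|x)f(y)v(y)$, identifying functions that agree on the support of $\hat P(\cdot|x)$. In both cases of Assumption 1,

$$\sum_xd(x)\|v\|_x^2\le\|v\|_d^2. \tag{1}$$

Let $G_x$ be the closed convex hull of the densities $\gamma P(\cdot)/\hat P(\cdot|x)$, for $P\in\mathcal P(x)$. Then

$$\gamma\sigma_xv=\min_{g\in G_x}\langle g,v\rangle_x,\qquad\text{and}\qquad 0\le g\le\beta,\quad \|g\|_x^2\le\beta\langle g,1\rangle_x\quad\text{for }g\in G_x. \tag{2}$$

Note that $\langle g,1\rangle_x\le\min\{\gamma,\beta\}$, and that $\langle g,1\rangle_x=\gamma$ when $\mathcal Z=\emptyset$.

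### 2.2 Planning with Linear Features

Let $\Phi$ be a matrix of full column rank with rows $\phi(x)^\top$, where $\phi(x)\in\mathbb R^k$. Let $\Pi$ be the $d$-orthogonal projection onto its range. The error of the best linear approximation is

$$\eta=\|V-\Pi V\|_d.$$

A *planner* is given $\mathcal X,\gamma,\beta,\Phi$ and $d$. A *query* to a state $x$ returns $r(x)$, $\hat P(\cdot|x)$ and $\mathcal P(x)$, exactly and in full. The planner may be randomized and adaptive, and only its queries are counted. It outputs a vector $w\in\mathbb R^k$.

We say that $w$ has *excess at most $t$* if $\|\Phi w-\Pi V\|_d\le t\eta$. By the Pythagorean theorem, this is equivalent to

$$\|\Phi w-V\|_d\le\sqrt{1+t^2}\,\eta .$$

An excess $t$ is *attainable* on a class of instances if, for every $k$, there are a number $N$ and a planner with the following property. On every instance of the class with $k$ features, the planner makes at most $N$ queries, and its output has excess at most $t$ with probability at least $2/3$. In particular, $N$ may not depend on $|\mathcal X|$ or on $\eta$.

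## 3 The Optimal Approximation Factor

In this section we state and prove our main result. We begin with the lower bound. We then introduce a modified Bellman backup, show how to compute it by sampling, and iterate it to obtain a matching planner.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\beta>\gamma$, and let $\kappa=\gamma\beta$ and $b=\sqrt{\gamma(\beta-\gamma)}$. On the instances with $\mathcal Z=\emptyset$ that satisfy Assumptions 1 and 2, the infimum of the attainable excesses is*

$$t^*(\gamma,\beta)=\begin{cases}\dfrac{b}{\sqrt{4-b^2}-2\gamma}, & \kappa<1\ \text{ and }\ \beta^2(4-b^2)\le4,\\[3mm] \sqrt{\dfrac{\kappa}{(4-\kappa)(1-\kappa)}}, & \kappa<1\ \text{ and }\ \beta^2(4-b^2)>4,\\[3mm] \infty, & \kappa\ge1.\end{cases}$$

*Moreover, for each $t<t^*(\gamma,\beta)$ there is $c>0$ such that, on arbitrarily large state spaces, achieving excess $t$ with probability $2/3$ requires more than $c|\mathcal X|$ queries. This holds even if $k=1$ and $\hat P(\cdot|x)\in\mathcal P(x)$ for all $x$.*

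The first case includes every $\beta\le1$.

### 3.1 A Lower Bound

The idea is to hide a set of costly successor states. Nature may concentrate the transition on any set from a long, known list, so the value depends on whether the hidden set is on that list. This cannot be decided from a small part of the set. The next lemma is a version of the standard fact that random properties are hard to test [4]. We write $[M]=\{1,\dots,M\}$.

**Lemma 4.** *Let $q,\delta\in(0,1)$, with $q$ rational. There is $c_0>0$ such that for all large $M$ with $qM$ an integer, there are two lists $\mathcal F_0,\mathcal F_1$ of $qM$-element subsets of $[M]$ with the following properties.*

*(i) $\big||S\cap H|-q^2M\big|\le\delta M$ for all $S\in\mathcal F_1$ and $H\in\mathcal F_0$.*

*(ii) Let $Q'\subseteq Q\subseteq[M]$ and $|Q|\le c_0M$. In each list, the fraction of sets $H$ with $H\cap Q=Q'$ is within a factor $1\pm\delta$ of the probability of this event for a uniformly random $qM$-element set.*

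*Proof.* Let each list consist of $\lceil e^{\delta^2M/2}\rceil$ independent uniform sets. By Hoeffding's inequality for sampling without replacement [5], a given pair violates (i) with probability at most $2e^{-2\delta^2M}$. A union bound shows that (i) holds with probability tending to 1.

Let $\bar q=\frac12\min\{q,1-q\}$, and choose $c_0\le\bar q$ with $\bar q^{\,c_0}\ge e^{-\delta^2/4}$. Revealing the elements of $Q$ one at a time shows that each event in (ii) has probability at least $\bar q^{\,|Q|}\ge e^{-\delta^2M/4}$. By the Chernoff bound, a given list violates (ii) for a given pair $(Q,Q')$ with probability at most $2\exp(-\delta^2e^{\delta^2M/4}/3)$. There are at most $3^M$ pairs, so (ii) also holds with probability tending to 1. ∎

To obtain the exact constant, we arrange that part of the variation in value among successors is itself produced by nature's later choices. This part disappears when the hidden set is off the list, which lowers $\eta$ in that case and leaves the planner less room for error.

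**Proposition 5.** *Let $\kappa<1$ and $\gamma\le a<\sqrt\kappa$. Put $b_a=\sqrt{\kappa-a^2}$ and $R=\sqrt{4-b_a^2}$. Then the query lower bound of Theorem 3 holds for every $t<b_a/(R-2a)$.*

*Proof.* Increasing $a$ slightly if necessary, we assume that $q=a^2/\kappa$ is rational. Let $p=\gamma^2/a^2\le1$, so that $pq=\gamma/\beta$. Define

$$\xi_1=\frac{b_a}{a},\qquad \xi_0=-\frac a{b_a},\qquad F=\frac{b_aR}{2-aR},\qquad s=\frac{b_a^2}{2-aR}.$$

If a bit $u$ equals 1 with probability $q$, then $\xi_u$ has mean 0 and variance 1. From $R^2+b_a^2=4$ we obtain

$$F^2+s^2=(aF+b_a)^2,\qquad \frac F{2-s}=\frac{b_a}{R-2a},\qquad F+s\xi_0=\frac{b_a(R-a)}{2-aR}>0. \tag{3}$$

Also $s\le1$, because $b_a^2+aR\le1-a^2+2a\le2$. To each binary word $h$ we assign a positive scale by

$$\ell_\emptyset=1,\qquad \ell_{hu}=\ell_h\,\frac{F+s\xi_u}{\gamma(F+\xi_1)}\quad(u\in\{0,1\}). \tag{4}$$

*The instances.* Fix a depth $n\ge1$ and $\delta\in(0,1/6)$, to be chosen below, and take the lists of Lemma 4. The states are a reset state $o$ and the pairs $(h,i)$ with $|h|\le n$ and $i\in[M]$. We call $\{h\}\times[M]$ *block $h$*, and let $\mathsf U_{h,S}$ be the uniform distribution on $\{h\}\times S$.

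An instance is determined by a hidden set $H$ from one of the two lists. For a state $(h,i)$, let $u=1$ if $i\in H$ and $u=0$ otherwise.

* At $o$, the reward and the feature are zero. The transition is $(1-\delta)\mathbf 1_o+\delta\,\mathsf U_{\emptyset,[M]}$, without uncertainty.
* At $x=(h,i)$ with $|h|<n$, we set $r(x)=-(1-s)\ell_h\xi_u$, $\phi(x)=\ell_h$, and
$$\hat P(\cdot|x)=(1-p)\mathbf 1_o+p\,\mathsf U_{hu,[M]},\qquad \mathcal P(x)=\{\hat P(\cdot|x)\}\cup\{\mathsf U_{hu,S}:S\in\mathcal F_1\}.$$
* At $x=(h,i)$ with $|h|=n$, we set $r(x)=-F'\ell_h\xi_u$, where $F'=(F+\xi_1)/\xi_1$, and $\phi(x)=0$. The next state is $o$, without uncertainty.

The chain $\hat P$ is irreducible and aperiodic, and Assumption 2 holds because $1/(pq)=\beta/\gamma$.

The stationary distribution is uniform on each block. Block $\emptyset$ has mass $\omega=\delta d(o)\ge\delta/(n+2)$, and the masses of blocks $h1$ and $h0$ are $pq$ and $p(1-q)$ times that of block $h$. Thus neither $d$ nor $\Phi$ depends on $H$. By (3) and (4), passing from one level to the next multiplies $\sum_h d(\text{block }h)\ell_h^2$ by

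$$p\,\frac{F^2+s^2}{\gamma^2(F+\xi_1)^2}=\frac{F^2+s^2}{(aF+b_a)^2}=1.$$

Hence

$$\sum_{|h|=j}d(\text{block }h)\,\ell_h^2=\omega,\qquad 0\le j\le n. \tag{5}$$

*The values.* Let $V_0=r$. Let $V_1(h,i)=-\ell_h(F+\xi_u)$ for $|h|<n$, and let $V_1=r$ at the remaining states. In the rest of the proof, implied constants do not depend on $\delta$, $M$ or $H$.

Suppose that $H\in\mathcal F_0$. Then $V_0$ has mean zero on each block and, by Lemma 4(i), mean $O(\delta)$ under each $\mathsf U_{h,S}$ with $S\in\mathcal F_1$. Therefore $\|TV_0-V_0\|_\infty=O(\delta)$.

Suppose that $H\in\mathcal F_1$. On every block $h$, including those of the last level, $V_1$ takes its minimum $-\ell_h(F+\xi_1)<0=V_1(o)$ on $\{h\}\times H$. Nature therefore chooses $S=H$, and for $|h|<n$,

$$TV_1(h,i)=-(1-s)\ell_h\xi_u-\gamma\ell_{hu}(F+\xi_1)=V_1(h,i)$$

by (4). We also have $TV_1=V_1$ on the last level, and $|TV_1(o)-V_1(o)|=\gamma\delta F$.

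Since $T$ is a sup norm contraction, we conclude that $\|V-V_j\|_\infty=O(\delta)$ whenever $H\in\mathcal F_j$. By (5), $\|\phi\|_d^2=n\omega$, and

$$\Pi V_0=0,\qquad \|V_0-\Pi V_0\|_d^2=\omega\big(n(1-s)^2+F'^2\big),$$
$$\Pi V_1=-F\phi,\qquad \|V_1-\Pi V_1\|_d^2=\omega\big(n+F'^2\big).$$

*The planner.* Suppose that one output $w$ has excess at most $t$ both for some $H\in\mathcal F_0$ and for some $H\in\mathcal F_1$. The triangle inequality, divided by $\sqrt\omega$, gives

$$F\sqrt n\le t\Big(\sqrt{n(1-s)^2+F'^2}+\sqrt{n+F'^2}\Big)+O(\sqrt\delta). \tag{6}$$

Since $t<F/(2-s)$, we may fix $n$ large, and then $\delta$ small, so that (6) is false. There is then a set $\mathcal W$ that contains every output which is successful for some $H\in\mathcal F_1$, and none which is successful for some $H\in\mathcal F_0$.

A query to $(h,i)$ reveals only whether $i\in H$. Once its randomness is fixed, a planner with at most $c_0M$ queries is a decision tree whose leaves are events of the form in Lemma 4(ii). Its probabilities of producing an output in $\mathcal W$, for $H$ uniform in $\mathcal F_0$ and for $H$ uniform in $\mathcal F_1$, thus differ by at most $2\delta<1/3$. It cannot succeed with probability $2/3$ on every instance. Finally, $|\mathcal X|\le2^{n+1}M$, so we may take $c=c_02^{-n-1}$. ∎

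### 3.2 A Hedged Bellman Backup

We now turn to the upper bound, and allow terminal states. Sampling can estimate the projection of a function onto a known subspace of small dimension. It cannot tell how well nature is able to exploit the remainder. Our backup treats the projection exactly and subtracts a hedge proportional to the norm of the remainder.

Call a pair $(\rho,m)$ with $0<\rho<1<m\rho$ *admissible* for a class of instances if, for every instance, every $x$ and every $g\in G_x$, the number $u=\langle g,1\rangle_x$ satisfies

$$\beta u<\rho\qquad\text{and}\qquad \frac{u^2}\rho+m\,u(\beta-u)\le1. \tag{7}$$

Fix an admissible pair and a number $\nu\in(\rho,1)$, and define $\mu>0$ by $1/\mu+1/\nu=4m$.

For the rest of this subsection we fix $x$ and drop it from norms and inner products. By (2), $\|g\|^2<\rho$ on $G_x$, so $\gamma\sigma_x$ is $\sqrt\rho$-Lipschitz. Put $\zeta(g)=\sqrt{1-\|g\|^2/\rho}$. For a function $U$ and a number $z\ge0$, the *hedged backup* is

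$$\Psi(U,z)=\min_{g\in G_x}\Big\{\langle g,U\rangle-\frac{z}{2\sqrt m}\,\zeta(g)\Big\}. \tag{8}$$

For a subspace $E$ containing the constants, let $\Pi_E$ be the local orthogonal projection onto $E$, and let $\Pi_E^\perp=I-\Pi_E$. Define

$$D_E(v,W)^2=\rho\|v-W\|^2+(\nu-\rho)\|\Pi_E^\perp(v-W)\|^2+\mu\|\Pi_E^\perp v\|^2. \tag{9}$$

Enlarging $E$ can only decrease $D_E$. The following inequality is the source of the exact constant.

**Lemma 6.** *Suppose that $E$ contains the constants, $U$, and a minimizer $g_0$ in (8). Then for all $v$ and $W$,*

$$|\Psi(U,z)-\gamma\sigma_xv|\le D_E(v,W)+\epsilon_0,\qquad \epsilon_0=\|U-\Pi_EW\|+\big|z-\|\Pi_E^\perp W\|\big|.$$

*Proof.* Write $v^\perp=\Pi_E^\perp v$, and similarly for other functions. Let $f=\Pi_E(v-W)$ and $Q^2=\nu\|v^\perp-W^\perp\|^2+\mu\|v^\perp\|^2$, so that $D_E^2=\rho\|f\|^2+Q^2$. The Cauchy–Schwarz inequality gives $\|v^\perp\|+\|v^\perp-W^\perp\|\le2\sqrt m\,Q$, and hence

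$$\|W^\perp\|\le2\sqrt m\,Q,\qquad 2\|v^\perp\|-\|W^\perp\|\le2\sqrt m\,Q. \tag{10}$$

It also gives $\|g\|\|f\|+\zeta(g)Q\le D_E$ whenever $\|g\|^2\le\rho$.

Since $g_0\in E$, the first part of (10) yields

$$\gamma\sigma_xv-\Psi\le\langle g_0,\Pi_Ev-U\rangle+\frac z{2\sqrt m}\zeta(g_0)\le\|g_0\|\|f\|+\zeta(g_0)Q+\epsilon_0\le D_E+\epsilon_0.$$

For the other direction, take any $g\in G_x$, and let $\bar g=\Pi_Eg$ and $u=\langle g,1\rangle$. We have $\|\bar g\|\ge u$, because $1\in E$ and $\|1\|\le1$. By (2) and (7),

$$\frac{\|\bar g\|^2}\rho+m\|g^\perp\|^2=m\|g\|^2-\Big(m-\frac1\rho\Big)\|\bar g\|^2\le m\beta u-\Big(m-\frac1\rho\Big)u^2\le1.$$

That is, $\|g^\perp\|\le\zeta(\bar g)/\sqrt m$.

Let $J$ be the objective in (8). It is convex and differentiable on the open ball of radius $\sqrt\rho$. Its gradient at $g_0$ is a combination of $U$ and $g_0$, and so lies in $E$. Although $\bar g$ need not belong to $G_x$, first-order optimality gives

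$$J(\bar g)\ge J(g_0)+\langle\nabla J(g_0),\bar g-g_0\rangle=J(g_0)+\langle\nabla J(g_0),g-g_0\rangle\ge\Psi.$$

Using the second part of (10), we obtain

$$\begin{aligned}\Psi-\langle g,v\rangle&\le\langle\bar g,U-\Pi_Ev\rangle-\langle g^\perp,v^\perp\rangle-\frac z{2\sqrt m}\zeta(\bar g)\\&\le\|\bar g\|\|f\|+\zeta(\bar g)\,\frac{2\|v^\perp\|-\|W^\perp\|}{2\sqrt m}+\epsilon_0\le D_E+\epsilon_0.\end{aligned}$$

Maximizing over $g\in G_x$ completes the proof. ∎

### 3.3 A Sampling Based Planner

Two difficulties arise in applying Lemma 6. First, a norm cannot be estimated from few samples if the function has rare large values. We truncate these values, which is harmless because Assumption 2 bounds $g$ pointwise. Second, $E$ must contain a minimizer that itself depends on $E$. We enlarge $E$ until the projection stabilizes, as in the energy increment argument of [3].

We use the following standard estimator. Let $f$ be a unit vector in a weighted Euclidean space, and draw $y$ with density $f^2$ with respect to the weights. Then $Z(y)/f(y)$ has mean $\langle f,Z\rangle$ and second moment at most $\|Z\|^2$. Averaging $n$ such samples for each vector in an orthonormal basis of $E$ gives an estimate $\hat Z\in E$ with

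$$\mathbb E\|\hat Z-\Pi_EZ\|^2\le\frac{\dim E}{n}\,\|Z\|^2. \tag{11}$$

We also sample from leverage densities, as in weighted least squares [2]. Below, implied constants depend only on $k,\beta,\rho,m$ and $\nu$.

**Lemma 7.** *For every $\epsilon>0$ there is a number $n_0$, depending only on $\epsilon,k,\beta,\rho,m,\nu$, for which the following holds. Fix $x$, let $E_0$ be the local span of the constants and the features, and let $W_0\in E_0$ be known. There is a randomized procedure that queries $x$, reads at most $n_0$ values of an arbitrary function $W$, and returns $\hat\Psi_x(W)$ such that for every $v$,*

$$\mathbb E\big(\hat\Psi_x(W)-\gamma\sigma_xv\big)^2\le(1+\epsilon)D_{E_0}(v,W)^2+\epsilon\|v-W_0\|_x^2 .$$

*Proof.* All norms are local at $x$. If $\hat P(\mathcal X|x)=0$, we return zero. Otherwise, let $Y=W-W_0$ and $\Lambda=\|v-W\|+\|v-W_0\|\ge\|Y\|$.

*Truncation.* Let $f_1,\dots,f_{k_0}$ be an orthonormal basis of $E_0$, so that $k_0\le k+1$, and let $L=k_0^{-1}\sum_if_i^2$. This is a probability density with respect to $\hat P(\cdot|x)$. Every $f\in E_0$ satisfies $f^2\le k_0L\|f\|^2$, and taking $f=1$ shows that $L>0$.

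Draw $n_1$ states with density $L$, and let $A$ be the largest observed value of $|Y|/\sqrt L$. Put $B=\{|Y|>A\sqrt L\}$ and $\omega=\langle L,\mathbf 1_B\rangle$. A further draw exceeds all the previous ones with probability at most $1/n_1$, and $A^2$ is at most the sum of the observed values of $Y^2/L$. Thus

$$\mathbb E\omega\le1/n_1,\qquad \mathbb EA^2\le n_1\|Y\|^2. \tag{12}$$

Obtain $W'$ and $v'$ from $W$ and $v$ by replacing their values on $B$ with those of $W_0$. A value of $W'$ can be computed from the corresponding value of $W$.

For $f\in E_0$ we have $\|f\mathbf 1_B\|\le\sqrt{k_0\omega}\,\|f\|$. Consequently $\|g\mathbf 1_B\|\le\beta\sqrt{k_0\omega}$ for $g\in G_x$, and for any $Z$,

$$\|\Pi_{E_0}^\perp(Z\mathbf 1_{B^c})\|\le\|Z\mathbf 1_{B^c}-\Pi_{E_0}Z\|\le\|\Pi_{E_0}^\perp Z\|+\sqrt{k_0\omega}\,\|Z\|.$$

We apply this to $Z=v-W$ and $Z=v-W_0$, and note that $\|v'-W'\|\le\|v-W\|$. It follows that

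$$|\gamma\sigma_xv-\gamma\sigma_xv'|=O(\sqrt\omega)\Lambda,\qquad D_{E_0}(v',W')\le D_{E_0}(v,W)+O(\sqrt\omega)\Lambda. \tag{13}$$

*Finding the subspace.* Condition on $A$. Let $Y'=W'-W_0$, so that $Y'^2\le A^2L$ and $\|Y'\|\le A$. Put $\delta=n_1^{-2}$ and $n_2=\delta^{-2}$. Estimate $\|Y'\|^2$ by an average $\hat y$ of values of $Y'^2/L\in[0,A^2]$, sampled with density $L$. Then, for $j=0,\dots,n_2$:

1. Compute an estimate $\hat Y_j\in E_j$ of $\Pi_{E_j}Y'$ from fresh samples, as in (11).
2. Set $U_j=W_0+\hat Y_j$ and $z_j=\big(\max\{\hat y-\|\hat Y_j\|^2,0\}\big)^{1/2}$.
3. Find a minimizer $g_j$ in $\Psi(U_j,z_j)$, and let $E_{j+1}=E_j+\mathbb Rg_j$.

Choose the index $j<n_2$ that minimizes $\|\hat Y_{j+1}-\hat Y_j\|$. Return $\Psi(U_j,z_j)$, clipped to the interval with center $\gamma\sigma_xW_0$ and radius $2A$.

*The error.* By Chebyshev's inequality and a union bound, a number of samples depending only on $k$ and $\delta$ ensures that, with probability at least $1-\delta$,

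$$\big|\hat y-\|Y'\|^2\big|\le\delta A^2\qquad\text{and}\qquad\|\hat Y_j-\Pi_{E_j}Y'\|\le\delta A\quad\text{for all }j.$$

Consider this event. The increments $\Pi_{E_{j+1}}Y'-\Pi_{E_j}Y'$ are orthogonal, so one of the first $n_2$ has norm at most $\delta A$. The chosen index therefore satisfies $\|\hat Y_{j+1}-\hat Y_j\|\le3\delta A$. With $E=E_{j+1}$, we get

$$\|U_j-\Pi_EW'\|\le4\delta A,\qquad \big|z_j^2-\|\Pi_E^\perp W'\|^2\big|=O(\delta)A^2.$$

Since $E$ contains $U_j$, $g_j$ and $E_0$, Lemma 6 shows that for every function $\tilde v$,

$$|\Psi(U_j,z_j)-\gamma\sigma_x\tilde v|\le D_{E_0}(\tilde v,W')+O(\sqrt\delta)A. \tag{14}$$

As $D_{E_0}(W_0,W')\le A$, taking $\tilde v=W_0$ shows that the clipping has no effect when $n_1$ is large.

On this event we use (14) with $\tilde v=v'$. Off the event, the clipping gives $|\hat\Psi_x(W)-\gamma\sigma_xv'|\le2A+\Lambda$. Combining these bounds with (12) and (13) by Minkowski's inequality,

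$$\Big(\mathbb E\big(\hat\Psi_x(W)-\gamma\sigma_xv\big)^2\Big)^{1/2}\le D_{E_0}(v,W)+O\big(n_1^{-1/2}\big)\Lambda .$$

Since $\Lambda\le D_{E_0}(v,W)/\sqrt\rho+\|v-W_0\|$, the claim follows for large $n_1$. ∎

The function $W_0$ will be a rough initial estimate, which we obtain by minimizing a sampled Bellman residual.

**Lemma 8.** *There is a constant $K$, depending only on $\rho$, and a planner that finds $W_0$ in the range of $\Phi$ with $\|W_0-V\|_d\le K\eta$, with probability at least $0.9$. Its number of queries depends only on $k$ and $\rho$.*

*Proof.* We may assume that the columns of $\Phi$ are orthonormal in $\|\cdot\|_d$. Choose $\delta>0$ so that $c_1=\sqrt{1-2\delta}-\sqrt{\rho(1+\delta)}>0$. Let

$$L(x)=\frac{\phi(x)^\top\phi(x)}k,\qquad C_x=\sum_{y\in\mathcal X}\hat P(y|x)\phi(y)\phi(y)^\top.$$

By (1), $\sum_xd(x)C_x\preceq I$. Query $n$ independent states $x_i$ drawn from the distribution $d(x)L(x)$, and keep those with $\operatorname{tr}C_{x_i}\le k^2L(x_i)/\delta$. By Markov's inequality, a state is discarded with probability at most $\delta/k$. Define

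$$\hat\Sigma=\frac1n\sum_{\text{kept}}\frac{\phi(x_i)\phi(x_i)^\top}{L(x_i)},\qquad \hat C=\frac1n\sum_{\text{kept}}\frac{C_{x_i}}{L(x_i)},\qquad |Z|_*^2=\frac1n\sum_{\text{kept}}\frac{Z(x_i)^2}{L(x_i)}.$$

Each matrix $\phi\phi^\top/L$ has norm $k$, so $\mathbb E\hat\Sigma\succeq(1-\delta)I$. Also $\mathbb E\hat C\preceq I$, and all the matrix summands have norm at most $k^2/\delta$. For $n$ large in terms of $k$ and $\delta$, we thus have $\hat\Sigma\succeq(1-2\delta)I$ and $\hat C\preceq(1+\delta)I$ with probability at least $0.95$.

On this event, the Lipschitz property of $\gamma\sigma_x$ shows that all $U,U'$ in the range of $\Phi$ satisfy

$$|(TU-U)-(TU'-U')|_*\ge c_1\|U-U'\|_d.$$

Hence $|TU-U|_*$, which is computable from the queries, has a minimizer $W_0$, and

$$c_1\|W_0-\Pi V\|_d\le2\,|T\Pi V-\Pi V|_*.$$

By (1), $\|T\Pi V-V\|_d\le\eta$, so $\mathbb E|T\Pi V-\Pi V|_*^2\le4\eta^2$. The right-hand side above is therefore at most $20\eta$ with probability at least $0.96$. Take $K=1+20/c_1$. ∎

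We now iterate the backup. Intermediate iterates are not projected. Their values are computed recursively when needed, as in sparse sampling [7].

**Proposition 9.** *Let Assumptions 1 and 2 hold on a class for which $(\rho,m)$ is admissible. Then every $t>\big((1-\rho)(4m-1)\big)^{-1/2}$ is attainable on that class.*

*Proof.* Choose $\nu$ close enough to 1 that $\mu/(1-\rho)<t^2$. Then choose $\epsilon>0$ so that $(1+\epsilon)\nu\le1$ and $\mu'/(1-\rho')<t^2$, where

$$\rho'=(1+\epsilon)\rho,\qquad \mu'=(1+\epsilon)\mu+\epsilon K^2.$$

Compute $W_0$ by Lemma 8, and condition on an outcome with $\|W_0-V\|_d\le K\eta$. Using an independent random seed for each pair $(j,x)$, define

$$W_{j+1}(x)=r(x)+\hat\Psi_x(W_j).$$

A single value of $W_j$ can be computed with at most $(1+n_0)^j$ queries.

Let $e_j=V-W_j$, $\alpha_j=\mathbb E\|\Pi e_j\|_d^2$ and $\alpha_j^\perp=\mathbb E\|e_j-\Pi e_j\|_d^2$. Condition on $W_j$, apply Lemma 7 with $v=V$, and sum over $x$ with weights $d(x)$. Since each local space $E_0$ contains the features, $\|\Pi_{E_0}^\perp Z\|_x\le\|Z-\Pi Z\|_x$ for every $Z$. Thus (1) and (9) give

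$$\begin{aligned}\alpha_{j+1}+\alpha_{j+1}^\perp&\le(1+\epsilon)\big(\rho\alpha_j+\nu\alpha_j^\perp+\mu\eta^2\big)+\epsilon K^2\eta^2\\&\le\alpha_j+\alpha_j^\perp-(1-\rho')\alpha_j+\mu'\eta^2.\end{aligned}$$

Summing over $j$, we find that $\mathbb E\|e_j\|_d^2\le(K^2+j\mu')\eta^2$ and

$$\frac1n\sum_{j<n}\alpha_j\le t_1^2\eta^2,\qquad\text{where}\quad t_1^2=\frac{\mu'+K^2/n}{1-\rho'}.$$

Fix $n$ so that $t_1<t$, and let $\bar W=\frac1n\sum_{j<n}\mathbb EW_j$. By Jensen's inequality, $\|\Pi\bar W-\Pi V\|_d\le t_1\eta$.

It remains to estimate $\Pi\bar W=W_0+\Pi(\bar W-W_0)$. We use the estimator (11) with weights $d$, replacing each value of $\bar W$ by an evaluation of $W_j$ with fresh seeds and a uniformly random $j<n$. The samples remain unbiased, and their second moments are at most $(4K^2+2n\mu')\eta^2$. Hence a number of samples independent of the instance gives an estimate within $(t-t_1)\eta$ of $\Pi\bar W$, with probability at least $0.9$. The overall success probability is at least $0.8$. ∎

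### 3.4 Proof of Theorem 3

Let $\kappa<1$ and $R=\sqrt{4-b^2}$. Without terminal states, $u=\gamma$ in (7). Hence every $\rho\in(\kappa,1)$ is admissible together with $m=(1-\gamma^2/\rho)/b^2$; note that $m\rho=(\rho-\gamma^2)/(\kappa-\gamma^2)>1$. For this choice,

$$(1-\rho)(4m-1)=\frac{(1-\rho)(R^2-4\gamma^2/\rho)}{b^2}. \tag{15}$$

If $\beta R\le2$, then $2\gamma/R\in[\kappa,1)$. As $\rho\to2\gamma/R$, the expression (15) tends to $(R-2\gamma)^2/b^2$. Proposition 9 shows that every $t>b/(R-2\gamma)$ is attainable, and Proposition 5 with $a=\gamma$ gives the matching lower bound.

If $\beta R>2$, let $\rho\downarrow\kappa$. Then $m\to1/\kappa$, and (15) tends to $(1-\kappa)(4-\kappa)/\kappa$, which gives the upper bound. For the lower bound, take

$$a^2=\frac{\kappa^2(4-\kappa)}{4-\kappa^2},\qquad\text{so that}\qquad b_a^2=\frac{4\kappa(1-\kappa)}{4-\kappa^2},\qquad 4-b_a^2=\frac{4(4-\kappa)}{4-\kappa^2}.$$

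The inequality $a>\gamma$ is equivalent to $\beta R>2$. Proposition 5 therefore applies, and its threshold equals $\sqrt{\kappa/((4-\kappa)(1-\kappa))}$.

Finally, the class of instances grows with $\beta$. As $\beta\uparrow1/\gamma$, we have $\beta^2R^2\to1+3/\gamma^2>4$, so the second case applies and $t^*\to\infty$. This proves the claims for $\kappa\ge1$. ∎

### 3.5 Some Remarks on Theorem 3

The lower bound does not rely on rare large rewards or on vanishing approximation errors. In the hard instances, the reward bound and the margin by which (6) fails are independent of $M$. The bound therefore persists if the planner is allowed an additional additive error that tends to zero as $|\mathcal X|\to\infty$.

The theorem concerns all uncertainty sets permitted by Assumption 2, which is the scope of the guarantee in [12]. Our hard sets are large and unstructured. For restricted families, such as the binary transitions in the option pricing example of [12], smaller factors may be possible.

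Our planner is intended to identify the optimal factor. Its query bound is exponential in the recursion depth, and we do not know whether the same factor can be reached with a number of queries polynomial in $1/(1-\kappa)$.

## 4 Applications

In this section we return to the results of [12]. We first find the best guarantee that depends on $\beta$ alone, and then compare projected fixed point methods with the optimum.

### 4.1 Terminal States and Optimal Stopping

Assumption 2 places no restriction on transitions to terminal states. This is what allows [12] to evaluate every stopping rule using trajectories that never stop. The next result covers these problems as well.

**Corollary 10.** *Fix $\beta\in(0,1)$, and consider all instances that satisfy Assumptions 1 and 2, with any discount factor and with or without terminal states. The infimum of the attainable excesses is*

$$t^*(\beta)=\max_{0<u<\beta}\frac{\sqrt{u(\beta-u)}}{\sqrt{4-u(\beta-u)}-2u},$$

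*and $t^*(\beta)\sim1/\sqrt{14(1-\beta)}$ as $\beta\uparrow1$.*

*Proof.* The function being maximized is $t^*(u,\beta)$. It is positive and tends to zero at both endpoints, so it has an interior maximizer $u_*$. Theorem 3 with $\gamma=u_*$ gives the lower bound.

For the upper bound, let

$$m(u,\rho)=\frac{1-u^2/\rho}{u(\beta-u)},\qquad \Gamma(u,\rho)=(1-\rho)\big(4m(u,\rho)-1\big).$$

By the identity (15), $\Gamma(u,\cdot)$ is maximized over $\rho>0$ at $\rho_u=2u/\sqrt{4-u(\beta-u)}\in(u,1)$, with value $t^*(u,\beta)^{-2}$. Put $\rho_*=\rho_{u_*}$ and $m_*=m(u_*,\rho_*)$. Both partial derivatives of $\Gamma$ vanish at $(u_*,\rho_*)$, so $\partial_um(u_*,\rho_*)=0$. Therefore the quadratic

$$\psi(u)=\frac{u^2}{\rho_*}+m_*u(\beta-u)=1+\big(m_*-m(u,\rho_*)\big)u(\beta-u)$$

satisfies $\psi(u_*)=1$ and $\psi'(u_*)=0$. Since $\rho_*>\beta u_*$, we have $m_*\rho_*>1$, and $\psi$ is strictly concave. Thus $\psi\le1$ everywhere, and $\beta^2/\rho_*=\psi(\beta)<1$. It follows that (7) holds for all $u\in[0,\beta]$, and Proposition 9 gives the upper bound.

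For the asymptotics, write $\epsilon=1-\beta$ and $y=\beta-u$. Then

$$t^*(u,\beta)=\frac{\sqrt y}{2\epsilon+7y/4}\,\big(1+O(\epsilon+y)\big)\qquad\text{as }\epsilon,y\to0,$$

and $t^*(u,\beta)$ stays bounded when $y$ is bounded away from zero. The maximum of the fraction over $y>0$ is $1/\sqrt{14\epsilon}$, attained at $y=8\epsilon/7$. ∎

### 4.2 Projected Fixed Point Methods

Let $\mathcal Z=\emptyset$ and $\gamma^2<\kappa<1$. Suppose that an operator fixes $V$ and is a $\theta$-contraction in $\|\cdot\|_d$. Its projected fixed point $\tilde V$ satisfies $\|\tilde V-\Pi V\|_d\le\theta\|\tilde V-V\|_d$, and so has excess at most $\theta/\sqrt{1-\theta^2}$ [13]. By (1) and (2), $T$ has modulus at most $\sqrt\kappa$, which is essentially Lemma 1 of [8]. The resulting bound for RPVI cannot be improved.

**Proposition 11.** *The supremum of the excess of the fixed point of $\Pi T$, over the class of Theorem 3, is $\sqrt{\kappa/(1-\kappa)}$.*

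*Proof.* Only the lower bound remains. Take states $0,\dots,n$, and let the only admissible transition from $j$ lead to $j+1$ modulo $n+1$. Let $\hat P$ make this move with probability $p=\gamma/\beta$, and otherwise return to 0. Then $d(j)\propto p^j$.

Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=\sqrt\kappa$. Set $V(j)=p^{-j/2}\sin(j\vartheta)$, and define $r$ by $V=TV$. For $j<n$,

$$r(j)=-p^{-j/2}\sin\vartheta\,\cos\big((j+1)\vartheta\big).$$

As $n\to\infty$, the cosine of the angle between $V$ and $r$ in the $d$-weighted inner product tends to $\sin\vartheta=\sqrt{1-\kappa}$. Let the single feature $\phi$ be the component of $V$ orthogonal to $r$. Then $\Pi T0=\Pi r=0$, so the fixed point is zero. Its excess is $\|\phi\|_d/\|V-\phi\|_d$, which tends to $\sqrt{\kappa/(1-\kappa)}$. ∎

Taking the supremum over $\gamma<\beta$ gives $\beta/\sqrt{1-\beta^2}$. By Corollary 10, RPVI thus has the optimal order in $1-\beta$, and misses the optimal constant by a factor that tends to $\sqrt7$. For a fixed discount factor the ratio can be much larger: as $\beta\downarrow\gamma$, the optimal excess tends to zero, while that of RPVI does not. For example, at $\gamma=0.99$ and $\beta=0.991$, the factor $1/(1-\beta)$ is about $111$, the exact factor of RPVI is $7.27$, and the optimal factor is $1.88$.

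When $\beta\le1$, Theorem 3 also shows that the multistep method of [8, 11] can be tuned to be nearly optimal. Its operator is $v\mapsto(I-\lambda\gamma\hat P)^{-1}(Tv-\lambda\gamma\hat Pv)$. Since $\|g-\lambda\gamma\|_x^2\le b^2+\gamma^2(1-\lambda)^2$ on $G_x$, its modulus is at most $\sqrt{b^2+\gamma^2(1-\lambda)^2}/(1-\lambda\gamma)$. The choice $\lambda=(1-\beta)/(1-\gamma)$ then gives excess at most $b/(1-\gamma)\le2t^*(\gamma,\beta)$.

## 5 Conclusion

We determined the best approximation factor available to a planner that evaluates a robust MDP with a number of queries independent of its size, under the assumptions of [12]. Parameter uncertainty amplifies the approximation error even with exact, adaptive access to the model, because a sample does not reveal how far nature can exploit the variation that the features miss. The factor $1/(1-\beta)$ can be reduced asymptotically to $1/\sqrt{14(1-\beta)}$, and the condition $\beta<1$ can be relaxed to $\gamma\beta<1$. In the worst case, any further improvement requires reading a constant fraction of the states.
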